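# Index Parameters of Farkas–Minkowski Reformulations in Semi-Infinite Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Farkas–Minkowski system with Lipschitz coefficients on the $m$-dimensional cube is equivalent, whenever $d>\alpha m$, to a Farkas–Minkowski system with coefficients of Hölder class $\alpha$ on the $d$-dimensional cube. For every $\alpha>0$ this statement fails when $d<\alpha m$, even if any finite number of auxiliary variables is allowed. For $\alpha\le 1$ and $m\ge2$ it fails for an explicit system with quadratic coefficients in $3m$ variables. For that system the bound extends to differentiable convex reformulations which satisfy a constraint qualification and whose gradients are $\alpha$-Hölder in the index.

## 1. Introduction

Consider a consistent system $\{a_t'x\ge\beta_t,\ t\in T\}$ with solution set $S\subset\mathbb R^n$. It is a *Farkas–Minkowski* (F-M) system when each linear inequality valid on $S$ follows from finitely many of its constraints.

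Goberna, López and Pastor [5, Theorems 2.1 and 3.1] showed that the valid inequalities form the closure of the convex cone generated by the vectors $(a_t,\beta_t)$ and $(0,-1)$, and that the system is F-M exactly when this cone is closed. In particular, for a F-M system,

$$a'x\ge\beta\text{ on }S,\text{ with equality at some point of }S\ \Longrightarrow\ (a,\beta)\in K\{(a_t,\beta_t),\ t\in T\}.\tag{1}$$

Here $K(C)$ is the convex cone generated by $C$. Its closure is written $\overline K(C)$, and $\langle C\rangle$ is the convex hull. A system with continuous coefficients on a compact set and a strictly feasible point is *canonically closed*, and hence F-M [5, Corollary 3.1.1].

It is also observed in [5] that every closed convex set has a F-M representation, indexed by all its valid inequalities. We ask how far this can be improved if the index set is to be a cube of small dimension and the coefficients are to be regular.

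A *reformulation* of the system is a linear system in variables $(x,w)\in\mathbb R^n\times\mathbb R^r$, with any $r\ge0$, whose solution set projects onto $S$. We write it as

$$\{z_\tau'(x,w,-1)\ge0,\ \tau\in\Theta\},\qquad z_\tau\in\mathbb R^{n+r+1}.$$

It is *of type* $(d,\alpha)$ if $\Theta=[0,1]^d$ and $\tau\mapsto z_\tau$ belongs to $\Lambda^\alpha$. For $\alpha=k+\gamma$, with $k\ge0$ an integer and $0<\gamma\le1$, this is the space of $C^k$ maps whose derivatives of order $k$ are $\gamma$-Hölder. Its norm is denoted by $\|\cdot\|_\alpha$. Thus $\Lambda^1$ consists of the Lipschitz maps.

Sections 2 and 3 show that, for Lipschitz F-M systems on $[0,1]^m$, the threshold for F-M reformulations of type $(d,\alpha)$ lies at $d=\alpha m$. The case of equality is not decided here, apart from the trivial one $\alpha=1$. The examples of Section 3 are obtained by a random choice. Sections 4 and 5 prove that, for $\alpha\le1$ and $m\ge2$, one quadratic system is already extremal. Section 6 treats convex nonlinear reformulations of that system.

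## 2. Reformulations with More than $\alpha m$ Parameters

The following cubes will be used twice. Given integers $k\ge1$ and $\nu\ge2$, cut $[0,1]^k$ into $\nu^k$ equal cubes, keep in each the concentric cube of half the side, and repeat the operation in the cubes kept. At step $j$ we obtain cubes $D_\omega$ of side $(2\nu)^{-j}$, labelled by the words $\omega$ of length $|\omega|=j$ in $\nu^k$ letters. Their mutual distances are at least $(2\nu)^{-j}$. The doubled cube $2D_\omega$ lies in $D_{\omega^-}$, where $\omega^-$ is $\omega$ without its last letter.

**Theorem 2.1.** *If $\alpha>0$ and $d>\alpha m$, every F-M system with Lipschitz coefficients on $[0,1]^m$ has a F-M reformulation of type $(d,\alpha)$ without auxiliary variables.*

*Proof.* Put $v(t)=(a_t,\beta_t)$ and $C=\langle v([0,1]^m)\rangle$. Choose an integer $b$ with $b^{d-\alpha m}>2^\alpha$, and take the cubes $D_\omega$ for $k=d$, $\nu=b^m$. The same words label the cubes of side $b^{-d|\omega|}$ obtained by cutting $[0,1]^m$ repeatedly into $b^{dm}$ equal cubes. Let $t_\omega$ be the centres of the latter.

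By translating and scaling one smooth function, take $\psi_\omega$ with values in $[0,1]$, equal to $1$ on $D_\omega$ and supported in the interior of $2D_\omega$. Define

$$z=v(t_\varnothing)+\sum_{j\ge1}\ \sum_{|\omega|=j}\psi_\omega\,[v(t_\omega)-v(t_{\omega^-})].$$

The terms of the $j$th inner sum have disjoint supports, so its derivatives of order $i$ are $O(b^{-dj}(2\nu)^{ij})$. Its $\Lambda^\alpha$ norm is therefore $O(b^{-dj}(2\nu)^{\alpha j})$, and the series converges in $\Lambda^\alpha$.

By induction, the $j$th partial sum takes its values in $C$ and equals $v(t_\omega)$ on $D_\omega$, $|\omega|=j$. Passing to the limit along nested cubes gives $v([0,1]^m)\subset z([0,1]^d)\subset C$. Hence both systems have the same solutions and generate the same cone. □

Maps built on nested cubes in this way are classical in connection with Sard's theorem; compare Kaufman [9].

## 3. Systems Which Require $\alpha m$ Parameters

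We use the estimate of Kolmogorov and Tikhomirov [11]: for $0<\eta\le1$, a ball of $\Lambda^\alpha([0,1]^d,\mathbb R^N)$ can be covered by at most $\exp(C\eta^{-d/\alpha})$ sets of diameter at most $\eta$ in the uniform norm, with $C$ independent of $\eta$.

**Theorem 3.1.** *Let $0<\delta<m$. There is a canonically closed system with Lipschitz coefficients on $[0,1]^m$, in a number of variables depending on $m$ and $\delta$, such that every F-M reformulation of type $(d,\alpha)$, for any $\alpha>0$, satisfies $d\ge\alpha\delta$.*

*Proof.* (i) *A family of systems.* Choose an integer $\nu\ge4$ with $(6\nu)^\delta\le\nu^m$, and put $L=\nu^m$, $\rho=1/(2\nu)$, $\theta=\rho/3$. Let $\Omega$ be the compact space of sequences $\omega=(\omega_0,\omega_1,\dots)$ in $\{1,\dots,L\}$, and let $\omega|l=(\omega_0,\dots,\omega_{l-1})$. Let $\varepsilon$ be any function from finite words to $\{0,1\}$. With $e_1,\dots,e_L$ the canonical basis of $\mathbb R^L$, define

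$$u_l(\omega)=\sum_{i<l}3^{-i}e_{\omega_i},\qquad u(\omega)=\lim_l u_l(\omega),\qquad g(\omega)=\sum_{l\ge0}\rho^le_{\omega_l},$$

$$h(\omega)=\sum_{l\ge0}\rho^l\,u_l(\omega)'e_{\omega_l}+\sum_{l\ge1}\theta^l\varepsilon(\omega|l).$$

Consider, in the variables $x=(y,x_0)\in\mathbb R^L\times\mathbb R$, the system

$$\{x_0-g(\omega)'y+h(\omega)\ge0,\ \omega\in\Omega\}.\tag{2}$$

The cubes of Section 2, with $k=m$, identify $\Omega$ with a subset of $[0,1]^m$. If $\omega$ and $\tilde\omega$ first differ in position $j$, their distance is at least $\rho^{j+1}$, while their coefficients differ by $O(\rho^j)$. So the coefficient map is Lipschitz. Extend it to a Lipschitz map on $[0,1]^m$, and compose with the nearest point projection onto the convex hull of its original range. This does not change the solution set. The resulting system is canonically closed, since $y=0$ with $x_0$ large is strictly feasible.

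The point $x^\omega=(u(\omega),\,g(\omega)'u(\omega)-h(\omega))$ satisfies constraint $\omega$ with equality. We check that it is feasible. With $\tilde\omega$ and $j$ as above, the left side of constraint $\tilde\omega$ at $x^\omega$ equals

$$\sum_{l\ge j}\rho^l\Big[(u(\omega)-u_l(\omega))'e_{\omega_l}-(u(\omega)-u_l(\tilde\omega))'e_{\tilde\omega_l}\Big]+\sum_{l>j}\theta^l\big(\varepsilon(\tilde\omega|l)-\varepsilon(\omega|l)\big).$$

For $l=j$ the bracket is at least $3^{-j}-\sum_{i>j}3^{-i}=\frac12 3^{-j}$. For $l>j$ it is at least $-\frac32 3^{-j}$, because $u_l(\tilde\omega)\ge u_j(\omega)$ componentwise. As $\rho\le\frac18$, the whole expression is at least $\theta^j(\frac12-\frac3{14}-\frac1{23})>0$.

(ii) *Uniform bounds.* Suppose that (2) has a F-M reformulation $z$ of type $(d,\alpha)$ with $d<\alpha\delta$ and $r$ auxiliary variables. Decreasing $\alpha$ slightly, we may take it rational. For an integer $R\ge\|z\|_\alpha$, consider these conditions on $\omega$:

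(a) some solution $(x^\omega,w)$ of the reformulation has $\|(x^\omega,w,-1)\|\le R$;

(b) $(-g(\omega),1,0,-h(\omega))$ is a finite combination $\sum\lambda_\tau z_\tau$ with $\lambda_\tau\ge0$ and $\sum\lambda_\tau\le R$.

By compactness they define a closed subset of $\Omega$. By (1), these subsets cover $\Omega$ as $R$ increases. Baire's theorem gives an $R$ and a finite word $\kappa$ such that (a) and (b) hold for every $\omega$ beginning with $\kappa$. We then say that $\varepsilon$ belongs to the class $(d,\alpha,r,R,\kappa)$. There are countably many classes.

(iii) *Counting.* Let $\varepsilon$ and $\tilde\varepsilon$ belong to one class, through reformulations with $\|z-\tilde z\|_\infty\le\eta$. Multiply (b) for $\tilde\varepsilon$ by the vector given by (a) for $\varepsilon$. For $\omega$ beginning with $\kappa$ this gives

$$\tilde h(\omega)-h(\omega)=\sum\tilde\lambda_\tau\,\tilde z_\tau'(x^\omega,w,-1)\ge-R^2\eta .$$

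By symmetry, $|h(\omega)-\tilde h(\omega)|\le R^2\eta$. On the other hand, if $\varepsilon(\omega|J)\ne\tilde\varepsilon(\omega|J)$, the first nonzero term of the series for $h(\omega)-\tilde h(\omega)$ dominates the rest, and $|h(\omega)-\tilde h(\omega)|\ge\theta^J/2$.

Take $\eta=\theta^J/(3R^2)$. It follows that the members of the class have at most $\exp(C\theta^{-Jd/\alpha})$ different restrictions to the $L^{J-|\kappa|}$ words of length $J$ beginning with $\kappa$, with $C$ independent of $J$. If the values of $\varepsilon$ are independent tosses of a fair coin, the class has outer probability at most

$$\exp(C\theta^{-Jd/\alpha})\;2^{-L^{J-|\kappa|}}.$$

This tends to $0$ as $J\to\infty$, because $\theta^{-d/\alpha}<(6\nu)^\delta\le L$. Hence almost every $\varepsilon$ belongs to no class. □

**Corollary 3.1.1.** *If $d<\alpha m$, some canonically closed Lipschitz system on $[0,1]^m$ has no F-M reformulation of type $(d,\alpha)$. Moreover, some canonically closed Lipschitz system on $[0,1]$ has no F-M reformulation with $C^\infty$ coefficients on a cube of any dimension.*

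*Proof.* Take $d/\alpha<\delta<m$ for the first assertion, and $m=1$, $\delta=\frac12$ for the second. □

The comparison of entropies is Kolmogorov's method for Vitushkin's theorem on superpositions [11]. Rothvoß [14] used a counting argument against extended formulations of polytopes. Obstructions to writing a function as the maximum of a smooth family, depending on the ratio between dimension and smoothness, are due to Yomdin (see [17]). Systems with analytic or polynomial coefficients on an interval are studied in [4] and [8]. These last three works concern representations without auxiliary variables.

## 4. Orthogonal Fields on Points and Lines

Counting says nothing about a given system. The difficulty there is that the auxiliary variables may depend very irregularly on $x$. Two lemmas will allow us to replace them by smooth fields of subspaces.

A property is *generic* if it holds outside a meager set, and *measurable* refers to the Baire property. We use the following facts [10].

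- A measurable nonmeager set is comeager in some nonempty open set.
- A measurable map has a continuous restriction to a dense $G_\delta$ set.
- A measurable subset of a product is meager exactly when its generic section is meager (Kuratowski–Ulam).
- Analytic sets, that is, projections of Borel sets, are measurable.

A *field* is a map whose values are subspaces of $\mathbb R^N$. Its regularity is that of the orthogonal projector. The spans of the sections $G_y\subset\mathbb R^N$ of an analytic set $G$ form a measurable field. Indeed, the set of $y$ for which $G_y$ contains $j$ independent vectors, with span in a prescribed Borel set, is analytic.

A pair $(p,q)\in\mathbb R^2\times\mathbb R^2$ is a *flag* if $p_2+q_2=p_1q_1$. This relation is symmetric. The points forming a flag with $q$ make up a line $\ell_q$. The set of flags in $U\times V$ is written $I(U,V)$. Both $(p,q_1)$ and $(q,p_1)$ are global coordinates on the space of flags, so its two projections are open and pull meager sets back to meager sets.

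**Lemma 4.1.** *Let $A_0$, $B_0$ be measurable fields on open sets $U,V\subset\mathbb R^2$ with $I(U,V)\neq\varnothing$, and let $A_0(p)\perp B_0(q)$ for generic flags of $I(U,V)$. For every integer $k\ge1$ there are open sets $U_1\subset U$, $V_1\subset V$ with $I(U_1,V_1)\ne\varnothing$, and $C^k$ fields $A$, $B$ of constant dimensions on them, such that $A_0\subset A$ and $B_0\subset B$ generically, and $A(p)\perp B(q)$ on $I(U_1,V_1)$.*

*Proof.* (i) *A maximal pair.* Consider the quadruples $(U_1,V_1,A,B)$ with the required properties, except that the fields are only measurable and only generically orthogonal. They exist, because $\dim A_0$ and $\dim B_0$ are generically constant on suitable open sets. Choose one with $\dim A+\dim B$ maximal. Replace its open sets by the projections of $I(U_1,V_1)$, and call them again $U$ and $V$.

Let $U_0\subset U$ and $V_0\subset V$ be dense $G_\delta$ sets on which $A$ and $B$ are continuous. Call $p\in U$ *good* if $A|_{U_0}$ has a limit at $p$, and redefine $A(p)$ as this limit. All points of $U_0$ are good, and $A$ is continuous on the set of good points. Do the same for $B$. The next two assertions, and their symmetric versions, hold.

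(I) *If $(p,q)\in I(U,V)$ and $p$ is good, then $A(p)$ is orthogonal to every cluster value of $B|_{V_0}$ at $q$.*

Indeed, let $q^l\to q$ in $V_0$ with $B(q^l)$ convergent, and take $p^l\in\ell_{q^l}$ with $p^l\to p$. The flags of $U_0\times V_0$ at which $A\perp B$ are dense in $I(U,V)$. So one of them, $(\tilde p^l,\tilde q^l)$, lies within $1/l$ of $(p^l,q^l)$ and has $B(\tilde q^l)$ within $1/l$ of $B(q^l)$. Now let $l\to\infty$.

(II) *If $G\subset U_0$ is a dense $G_\delta$ subset of $U$, then for generic $q\in V$ the spaces $A(p)$, $p\in G\cap\ell_q$, span $B(q)^\perp$.*

Their span $W(q)$ is measurable, and $W(q)^\perp\supset B(q)$ on $V_0$ by (I). If the inclusion were strict on a nonmeager set, $W^\perp$ would have a generically constant dimension greater than $\dim B$ on a nonempty open subset of $V$. Since $A(p)\perp W(q)^\perp$ for all flags with $p\in G$, this contradicts maximality.

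(ii) *Continuity.* Take $q^0$ as in (II), and finitely many $p^i\in G\cap\ell_{q^0}$ with $\sum_i A(p^i)=B(q^0)^\perp$. There are open neighbourhoods $O_i\subset U$ of $p^i$ such that

$$\dim\sum_iA(\tilde p^i)\ge N-\dim B\quad\text{for all good }\tilde p^i\in O_i .$$

For $q$ near $q^0$, the line $\ell_q$ meets every $O_i$. If it meets each of them at a good point, (I) leaves only one possible cluster value of $B|_{V_0}$ at $q$. Then $q$ is good, by compactness of the Grassmannian.

The symmetric argument gives a dense open set $U^*\subset U$ such that $p\in U^*$ is good whenever $V_0\cap\ell_p$ is dense in $V\cap\ell_p$.

Now fix an arbitrary $q$. If $p$ is the point of $\ell_q$ with abscissa $p_1$, then $\ell_p$ consists of the points $(y,\,q_2+p_1(y-q_1))$, $y\in\mathbb R$. For $y\ne q_1$, this expression is a homeomorphism from the pairs $(p_1,y)$ onto an open subset of the plane. The preimage of $V\setminus V_0$ is thus meager. By Kuratowski–Ulam, $V_0\cap\ell_p$ is dense in $V\cap\ell_p$ for generic $p\in\ell_q$. Consequently, for *every* $q$, the good points of $\ell_q\cap U^*$ are dense in $\ell_q\cap U^*$.

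Repeat the first argument of this step with $G=U_0\cap U^*$ and $O_i\subset U^*$. It shows that all $q$ near a generic $q^0$ are good. So the good points of $V$ contain a dense open set, and by symmetry so do those of $U$.

(iii) *Differentiability.* For $f$ continuous with compact support, put

$$\mathcal Rf(q)=\int f(s,\,sq_1-q_2)\,ds .$$

This function is continuous. If $f$ belongs to the Sobolev space $H^\sigma(\mathbb R^2)$, $\sigma\ge0$, then $\mathcal Rf\in H^{\sigma+1/2}_{\rm loc}$. We recall the proof of this classical property of the Radon transform. By density it suffices to give the estimate for smooth $f$ supported in a fixed disc. With $\hat f$ the Fourier transform in the second variable,

$$2\pi\,\mathcal Rf(q)=\iint\hat f(s,\xi)\,e^{i\xi(sq_1-q_2)}\,ds\,d\xi .$$

Every derivative of the part $|\xi|\le1$ is bounded by a multiple of $\|f\|_{L^2}$. In the other part substitute $\eta=\xi s$, so that $|\eta|\le C|\xi|$. By Plancherel's theorem its squared $H^{\sigma+1/2}$ norm is at most a constant times

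$$\iint_{|\xi|>1}|\xi|^{2\sigma-1}|\hat f(\eta/\xi,\xi)|^2d\eta\,d\xi=\iint_{|\xi|>1}|\xi|^{2\sigma}|\hat f(s,\xi)|^2ds\,d\xi\le C\|f\|_{H^\sigma}^2 .$$

Say that a field has *order* $\sigma$ if, near each point of some dense open set of good points, it has a basis of continuous vector functions of class $H^\sigma_{\rm loc}$. By (ii), $A$ and $B$ have order $0$.

Suppose that $A$ has order $\sigma$ on the dense open set $U^\sigma$. Apply (II) with $G=U_0\cap U^\sigma$, at a generic $q^0$ interior to the good points. We obtain points $p^i\in G\cap\ell_{q^0}$, possibly repeated, and continuous local sections $f_i$ of $A$ of class $H^\sigma_{\rm loc}$, such that the vectors $f_i(p^i)$ form a basis of $B(q^0)^\perp$.

Take smooth $\chi_i\ge0$ supported close to $p^i$, with $\mathcal R\chi_i(q^0)=1$, and put $F_i=\mathcal R(\chi_if_i)$. By (I), $F_i(q)\perp B(q)$ near $q^0$. If the supports are small, $F_i(q^0)$ is close to $f_i(p^i)$. The $F_i$ therefore form a continuous basis of $B^\perp$ near $q^0$, of class $H^{\sigma+1/2}_{\rm loc}$. If $F$ is the matrix with these columns, then

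$$\det(F'F)\,\mathrm{Id}-F\,\mathrm{adj}(F'F)\,F'$$

is a nonzero multiple of the projector onto $B$. Its entries are polynomials in those of $F$, and $H^{\sigma+1/2}\cap L^\infty$ is an algebra [2, Chapter 2]. Selecting suitable columns shows that $B$ has order $\sigma+\frac12$.

By symmetry and induction both fields have arbitrarily large order. For $\sigma>k+1$, Sobolev's embedding makes them $C^k$ on dense open sets of good points. Generic flags lie in the product of these sets, and (I) gives orthogonality at every flag of that product. □

The passage from measurability to continuity, and then to differentiability, follows the general plan of the regularity theory of functional equations [7]. Smooth maps sending lines into hyperplanes were studied by Timorin [16].

From now on $m\ge2$, and $t\in\mathbb R^m$ is identified with the polynomial $t(s)=t_1+t_2s+\dots+t_ms^{m-1}$.

**Lemma 4.2.** *Let $X:\mathbb R^2\to\mathbb R^N$ be a Borel map, let $W(t)$ be the span of $\{X(s,t(s)),\ s\in\mathbb R\}$, and let $k\ge1$. Every nonempty open set $O\subset\mathbb R^2$ contains a nonempty open set $U$ carrying a $C^k$ field $A$ such that:*

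(I) *$X(p)\in A(p)$ for generic $p\in U$;*

(II) *for generic $t\in\mathbb R^m$, $A(s,t(s))\subset W(t)$ whenever $(s,t(s))\in U$.*

*Proof.* Among the $C^k$ fields of constant dimension which satisfy (I) on some nonempty open $U\subset O$, choose $A$ of least dimension. The constant field $\mathbb R^N$ shows that such fields exist.

If $A_1$ is another one, on $U_1\subset U$, then $A\subset A_1$ on $U_1$. Indeed, if $P$ and $P_1$ are the projectors, $A\cap A_1$ is the kernel of $2\,\mathrm{Id}-P-P_1$. This matrix has locally constant rank on a dense open set. There $A\cap A_1$ is $C^k$, and so equals $A$ by minimality. The inclusion extends by continuity.

The set
$$Z=\{(s,t):\ (s,t(s))\in U,\ A(s,t(s))\not\subset W(t)\}$$
is measurable. Fix $t_3,\dots,t_m$, and use in the plane the coordinates $p=(s,\,c-t_3s^2-\dots-t_ms^{m-1})$. The graph $c=t(s)$ becomes $\ell_q$ with $q=(t_2,-t_1)$, and the corresponding section of $Z$ becomes a measurable set of flags.

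If this section is not meager, it is comeager in some nonempty $I(\tilde U,\tilde V)$, with $\tilde U\subset U$ and $\tilde V$ open. Apply Lemma 4.1 there to $A_0=\mathbb RX$ and $B_0=W^\perp$. The resulting fields $A_1$, $B_1$ satisfy

$$A(p)\subset A_1(p)\subset B_1(q)^\perp\subset W(q)$$

for generic flags of a nonempty open subset of $I(\tilde U,\tilde V)$. This is a contradiction.

Hence $Z$ is meager. For generic $t$, the inclusion in (II) then holds for generic $s$, and by continuity for all admissible $s$. □

## 5. A Quadratic System in Linear Semi-Infinite Programming

For $m\ge2$ consider, in the $3m$ variables $x_0,\dots,x_{3m-1}$, the system

$$x_0+\sum_{i=1}^mt_ix_i+\sum_{i,j=1}^mt_it_j\,x_{m+i+j-1}\ge0,\qquad t\in[0,1]^m.\tag{3}$$

It is canonically closed, since $(1,0,\dots,0)$ is strictly feasible. Write it as $a_t'x\ge0$, $t\in T$. Taking $x_0=c^2$, $x_i=-2cs^{i-1}$ for $1\le i\le m$, and $x_{m+l}=s^{l-1}$ for $1\le l\le 2m-1$, we see that

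$$\text{for each }(s,c)\in\mathbb R^2\text{ there is }x\text{ with }a_t'x=(c-t(s))^2\text{ for all }t\in T.\tag{4}$$

The next theorem uses only this property. No regularity is assumed of the set $\Gamma$.

**Theorem 5.1.** *Let $T\subset\mathbb R^m$, $m\ge2$, have interior points, and let the vectors $a_t\in\mathbb R^n$ satisfy* (4). *Let $\Gamma\subset\mathbb R^N=\mathbb R^n\times\mathbb R^{N-n}$ be such that*

$$\{a:\ (a,0)\in K(\Gamma)\}=\overline K\{a_t,\ t\in T\}.\tag{5}$$

*Then some subset of $\Gamma$ can be sent onto a nonmeager subset of $\mathbb R^m$ by a Lipschitz map. In particular, if $\Gamma$ is the image of a subset of $\mathbb R^d$ under a locally $\alpha$-Hölder map, $0<\alpha\le1$, then $d\ge\alpha m$.*

*Proof.* (i) *Factorization.* Put $C=K(\Gamma)$ and $L=\mathbb R^n\times\{0\}$. The smallest face of $C$ containing $C\cap L$ is generated by a subset of $\Gamma$, and its relative interior meets $L$ [13, Section 18]. Replacing $\Gamma$ by that subset, we may assume that $L$ meets the relative interior of $C$.

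A linear form on $L$ which is nonnegative on $C\cap L$ then extends to one which is nonnegative on $C$ [13, Corollary 16.4.2]. By (4) and (5), the closed convex set

$$\{X\in\mathbb R^N:\ X'z\ge0\ \ (z\in\Gamma),\quad X'(a_t,0)=(c-t(s))^2\ \ (t\in T)\}$$

is nonempty for every $(s,c)$. Let $X(s,c)$ be its point of least norm. These sets have a closed graph, so $\|X\|$ is lower semicontinuous. It follows that $X$ has a Borel graph and is a Borel map.

For each $t\in T$ we have a finite sum $(a_t,0)=\sum_i\lambda_iz^i$, with $\lambda_i>0$ and $z^i\in\Gamma$. Hence

$$(c-t(s))^2=\sum_i\lambda_i\,X(s,c)'z^i\qquad\text{for all }(s,c).\tag{6}$$

All the terms are nonnegative. Setting $c=t(s)$ shows that every $z^i$ is orthogonal to $W(t)$.

(ii) *Smooth functions with zeros of finite order.* Apply Lemma 4.2 with $k=N+1$ and $O=\{(s,t(s)):\ s\in\mathbb R,\ t\in\operatorname{int}T\}$. Choose open intervals with $J'\times J\subset U$, and a nonempty open set $T_1\subset T$, such that $t(J')\subset J$ for $t\in T_1$.

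By Kuratowski–Ulam there are distinct $s_1,s_2,\dots$ in $J'$ such that $X(s_j,c)\in A(s_j,c)$ for generic $c\in J$. Let $P_j(c)$ be the projector onto $A(s_j,c)$.

Fix $j$. For $0\le l\le N+1$ let $E_l(c)$ be the sum of the ranges of the symmetric matrices $P_j(c),\dots,P_j^{(l)}(c)$. The dimensions of these spaces are locally constant on a dense open set $J_j\subset J$. Near any $c\in J_j$ we have $E_l=E_{l+1}$ for some $l\le N$. Then $E_l$ has a local $C^1$ basis whose derivatives lie in $E_l$, so $E_l$ is locally constant. Consequently

$$c\in J_j,\quad P_j^{(l)}(c)z=0\ \ (0\le l\le N)\quad\Longrightarrow\quad P_j(\cdot)z=0\text{ near }c.\tag{7}$$

(iii) *Recovering $t$ from one element of $\Gamma$.* A generic $t\in T_1$ satisfies Lemma 4.2(II) and has $t(s_j)\in J_j$ for all $j$. Fix such a $t$, and the vectors $z^i$ of (6). By (i),
$$P_j(t(s_j))z^i=0\qquad\text{for all }i,j.$$

For each $j$, some $P_j(\cdot)z^i$ is not identically zero near $t(s_j)$. Otherwise the right side of (6) would vanish at $(s_j,c)$ for generic $c$ near $t(s_j)$. Since there are finitely many $z^i$, one of them, say $z$, has this property for $m$ different values of $j$.

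For each of these values, (7) provides $l<N$ and a coordinate $\varphi(\zeta,c)$ of the vector $P_j^{(l)}(c)\zeta$ such that

$$\varphi=0,\qquad \partial\varphi/\partial c\ne0\qquad\text{at }(\zeta,c)=(z,t(s_j)).$$

As $j$, $l$ and the coordinate vary, there are countably many functions $\varphi$, all of class $C^1$. By the implicit function theorem, each set $\{\varphi=0,\ \partial\varphi/\partial c\ne0\}$ is covered by countably many graphs $c=\psi(\zeta)$ of Lipschitz functions on balls of $\mathbb R^N$. These graphs do not depend on $t$.

Thus $m$ of the values $t(s_j)$ have the form $\psi(z)$. By Lagrange interpolation, $t=\Psi(z)$, where $\Psi$ belongs to a fixed countable family of Lipschitz maps defined on subsets of $\mathbb R^N$. The images of $\Gamma$ under these maps cover a comeager subset of $T_1$, so one of them is not meager.

(iv) Under the last hypothesis of the theorem, that image is a countable union of $\alpha$-Hölder images of bounded subsets of $\mathbb R^d$. Each of these can be covered by $O(\eta^{-d/\alpha})$ balls of radius $\eta$. If $d<\alpha m$, their closures have measure zero, and their union is meager. □

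**Corollary 5.1.1.** *Let $m\ge2$ and $0<\alpha\le1$. Every F-M reformulation of* (3) *with locally $\alpha$-Hölder coefficients on a subset of $\mathbb R^d$ has $d\ge\alpha m$. A F-M reformulation of type $(d,\alpha)$ exists whenever $d>\alpha m$. With Lipschitz coefficients the least number of parameters is exactly $m$.*

*Proof.* Let $\Gamma=\{z_\tau,\ \tau\in\Theta\}$. An inequality $a'x\ge0$ valid on the solution set of (3) is an equality at the origin. By (1), applied to the reformulation, $(a,0,0)\in K(\Gamma)$. Conversely, this membership makes the inequality valid. The generalized Farkas lemma now gives (5), and Theorem 5.1 applies. The reformulations are supplied by Theorem 2.1 and by (3) itself. □

Degree two is the least possible here, since a system with affine coefficients on a cube is equivalent to its finite subsystem at the vertices. The restriction $\alpha\le1$ is also necessary, since (3) is its own reformulation of type $(m,\alpha)$ for every $\alpha$.

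Step (i) of Theorem 5.1 is the factorization argument of Gouveia, Parrilo and Thomas [6]. The closest earlier lower bounds are those of Fawzi [3], Averkov [1] and Saunderson [15], who also work from the zeros of the factorization. Fawzi (for $m=2$) and Averkov proved that the semidefinite cone of order $m+1$ is not a linear image of a linear section of a finite product of semidefinite cones of order $m$.

Their result is a particular case of Theorem 5.1. The matrices $a_t=(1,t)(1,t)'$, $t\in\mathbb R^m$, satisfy (4). A representation of the excluded kind would give (5), with the equations of the section as the extra coordinates, and with $\Gamma$ a finite union of smooth images of the $(m-1)$-sphere.

Saunderson's extension applies to products of cones with short chains of faces. It gives no bound on the number of parameters, because a single polynomial curve can generate a cone with arbitrarily long chains.

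Without auxiliary variables, lower bounds follow from the dimension of the set of extreme valid inequalities (see [12] for matrix inequalities). That argument cannot replace Theorem 5.1, as the following example shows.

**Example.** In the system
$$\Big\{x_0+\sum_{i=1}^mt_ix_i+\|t\|^2x_{m+1}\ge0,\ t\in[0,1]^m\Big\}$$
every constraint spans an extreme ray of the cone of valid inequalities. Nevertheless it has the reformulation

$$x_0\ge\sum_{i=1}^mw_i,\qquad w_i+\tau x_i+\tau^2x_{m+1}\ge0,\quad\tau\in[0,1],\ i=1,\dots,m.$$

The coefficient vectors form one point and $m$ arcs. Joining them by segments gives a canonically closed reformulation of type $(1,1)$, for every $m$.

## 6. Reformulations in Nonlinear Semi-Infinite Programming

We use two conditions from [5, Section 5] for a system $\{f_\tau\le0,\ \tau\in\Theta\}$ of differentiable convex functions. The *qualification Q* requires that the linearizations of all the constraints, at all points of the space, form a F-M system. A feasible point is *regular* if the gradients of its active constraints generate a closed cone whose polar is the tangent cone of the feasible set.

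**Theorem 6.1.** *Let $m\ge2$ and $\Theta\subset\mathbb R^d$. Let $f_\tau(x,w)$, $\tau\in\Theta$, be differentiable convex functions on $\mathbb R^{3m}\times\mathbb R^r$ such that the solution set of $\{f_\tau\le0,\ \tau\in\Theta\}$ projects onto that of* (3). *Let $(0,\bar w)$ be feasible, with active index set $\bar\Theta$. Assume that:*

(I) *the qualification Q holds, or $(0,\bar w)$ is regular;*

(II) *$\tau\mapsto\nabla f_\tau(0,\bar w)$ is locally $\alpha$-Hölder on $\bar\Theta$, with $0<\alpha\le1$.*

*Then $d\ge\alpha m$.*

*Proof.* It suffices to verify (5) for $\Gamma=\{-\nabla f_\tau(0,\bar w),\ \tau\in\bar\Theta\}$.

If $(a,0)=-\sum\lambda_\tau\nabla f_\tau(0,\bar w)$, with $\lambda_\tau\ge0$ and $\tau\in\bar\Theta$, convexity gives $a'x\ge-\sum\lambda_\tau f_\tau(x,w)\ge0$ at every feasible point. Hence $a\in\overline K\{a_t\}$.

Conversely, let $a\in\overline K\{a_t\}$, so that $(0,\bar w)$ minimizes $a'x$. If the point is regular, $(a,0)$ is nonnegative on the tangent cone, and therefore belongs to $\overline K(\Gamma)=K(\Gamma)$.

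If Q holds, [5, Theorem 5.2] gives finitely many $\lambda_\tau>0$ such that $a'x+\sum\lambda_\tau f_\tau(x,w)\ge0$ everywhere. Evaluation at $(0,\bar w)$ shows that these indices are active and that the function attains its minimum there. Its gradient vanishes at that point, so again $(a,0)\in K(\Gamma)$. □

The F-M hypothesis in Corollaries 3.1.1 and 5.1.1, and hypothesis (I) above, cannot be omitted. This follows from a standard construction.

**Counterexample.** Any nonempty closed convex set $S$ is the solution set of a countable system $\{v_j'(x,-1)\ge0,\ j=1,2,\dots\}$. Take nonzero smooth functions $\psi_j\ge0$ with disjoint supports in $[0,1]$, scaled so that $\|\psi_jv_j\|_{C^j}\le2^{-j}$. Then $z_\tau=\sum_j\psi_j(\tau)v_j$ is of class $C^\infty$, and $\{z_\tau'(x,-1)\ge0,\ \tau\in[0,1]\}$ represents $S$ with one parameter and no auxiliary variables. When $S$ is the solution set of (3), or of a system given by Theorem 3.1, this representation is never F-M.
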